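# A SHORT PROOF OF RISK CONSISTENCY FOR A BAYESIAN LEARNING SCHEME WITH BOUNDED UNBIASED KERNELS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian classification, supervised learning, Bayes risk consistency, Hidden Markov Models.

**Abstract:** State, Cocianu, Vlamos and Stefanescu (2007) study a supervised classifier for finitely many states. It is built from kernels that take values in [0,1] and are unbiased for the output densities. Their central result is that the expected risk tends to the Bayes risk when the examples are independent and the averaged state distributions converge, both risks being taken under the limit distribution. We prove this with one variance estimate and one comparison of decisions. No law of large numbers, dominated convergence theorem or consistency result for density estimates is invoked. The proof gives an inequality for each sample size, from which their other three theorems follow. For Markov states we assume a single recurrent class and conditionally independent outputs, and we evaluate the risk under the invariant distribution. Examples show that the printed Markov statement fails without the last two conventions.

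## 1 PRELIMINARIES

Many recognition problems can be described by a system that moves through finitely many hidden states and emits a random output at each step. If the output densities and the state probabilities are known, the Bayesian procedure identifies the emitting state with the least risk. Otherwise the procedure has to be learned from labeled examples, and one asks whether its risk approaches this least value.

State et al. (2007), continuing State et al. (2004), answer the question for a kernel scheme in four theorems, which we call S1–S4. We regard S2 as the main one, since the other three can be reduced to it. We prove all four. Three points of wording in S2 and S4 need correction or interpretation, and Section 3 justifies each by a counterexample.

Let $Q$ be the set of states, with $|Q|=m$, and let $(\aleph,C,\sigma)$ be a $\sigma$-finite measure space. The state $q$ emits an output with probability density $f_q$. Deciding $a$ when the state is $q$ costs $L(q,a)\ge 0$, and we put $M=\max L$. For vectors indexed by $Q$, $\|\cdot\|$ denotes the $\ell^1$ norm. The Kronecker symbol is $\delta$.

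A decision procedure $t$ assigns measurably to each $x\in\aleph$ a probability vector $(t_a(x))_{a\in Q}$. For a distribution $\tau$ on $Q$, put

$$f_\tau(x)=\sum_{q}\tau(q)f_q(x),\qquad T(a,x)=\sum_{q}\tau(q)L(q,a)f_q(x).$$

The risk of $t$ and the Bayes risk are

$$R(\tau,t)=\int_\aleph\sum_a t_a(x)\,T(a,x)\,\sigma(dx),\qquad \Phi(\tau)=\inf_t R(\tau,t).$$

The learning sequence $(\Lambda_j,X_j)_{j\ge1}$ consists of states and their outputs. The scheme uses measurable kernels $g_n$ on $\aleph\times\aleph$. Of the four conditions that State et al. impose on them we need two, and we keep their labels:

$$(A_2)\qquad 0\le g_n(x,y)\le 1\quad\text{for all } n,x,y;$$

$$(A_4)\qquad \int_\aleph g_n(x,y)f_q(y)\,\sigma(dy)=f_q(x)\quad\text{for all } n,q,x.$$

Together these imply $f_q\le1$. Both hold when $\aleph$ is countable, $\sigma$ is the counting measure and $g_n=\delta$, which is the setting of S4.

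State et al. choose weights $\xi_n(q)$, form the estimates

$$f_{n,q}(x)=\frac1{n\,\xi_n(q)}\sum_{j=1}^n\delta(\Lambda_j,q)\,g_n(x,X_j),$$

and minimize $\sum_q\xi_n(q)L(q,a)f_{n,q}(x)$ over $a$. The weights cancel, so the criterion is

$$T_n(a,x)=\frac1n\sum_{j=1}^n L(\Lambda_j,a)\,g_n(x,X_j).\tag{1}$$

This form also makes sense when a weight vanishes. The learned procedure $t_n^*$ puts all its probability at $x$ on the minimizers of $T_n(\cdot,x)$. Ties may be shared in any way that is jointly measurable in $x$ and the first $n$ examples.

## 2 ANALYSIS OF THE LEARNING SCHEME

**Theorem 1 (S1 and S2).** Assume $A_2$ and $A_4$. Let the pairs $(\Lambda_j,X_j)$, $j\le n$, be independent, where $\Lambda_j$ has distribution $\tau_j$ and $X_j$ has density $f_q$ given $\Lambda_j=q$. Put $\bar\tau_n=\frac1n\sum_{j\le n}\tau_j$. Then, for every distribution $\tau$ on $Q$ and every $B\in C$ of finite measure,

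$$0\le E\,R(\tau,t_n^*)-\Phi(\tau)\le M\int_{\aleph\setminus B}f_\tau\,d\sigma+mM\sigma(B)\Big(\frac1{\sqrt n}+\|\bar\tau_n-\tau\|\Big).\tag{2}$$

If these assumptions hold for all $n$ and $\bar\tau_n\to\tau$, then

$$\lim_{n\to\infty}E\,R(\tau,t_n^*)=\Phi(\tau).$$

**Proof:** By (1) and $A_2$, $T_n(a,x)$ is the average of $n$ independent variables with values in $[0,M]$, so its standard deviation is at most $M/\sqrt n$. By $A_4$, its mean is $\sum_q\bar\tau_n(q)L(q,a)f_q(x)$. Since $f_q\le1$, it follows that, for all $a$ and $x$,

$$E\,|T_n(a,x)-T(a,x)|\le M\Big(\frac1{\sqrt n}+\|\bar\tau_n-\tau\|\Big).\tag{3}$$

Let $t$ be any decision procedure. As $t_n^*$ minimizes $T_n$, we have $\sum_a\big(t^*_{n,a}(x)-t_a(x)\big)T_n(a,x)\le0$. Subtracting this sum and using $|t^*_{n,a}-t_a|\le1$ gives

$$\sum_a\big(t^*_{n,a}(x)-t_a(x)\big)\,T(a,x)\le\sum_a|T(a,x)-T_n(a,x)|.\tag{4}$$

The left side of (4) integrates to $R(\tau,t_n^*)-R(\tau,t)$. It is also at most $Mf_\tau(x)$, because $0\le T(a,x)\le Mf_\tau(x)$. Using this bound outside $B$ and (4) on $B$, we get

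$$R(\tau,t_n^*)-R(\tau,t)\le M\int_{\aleph\setminus B}f_\tau\,d\sigma+\sum_a\int_B|T(a,x)-T_n(a,x)|\,\sigma(dx).$$

Take expectations, apply (3) under the integral by Tonelli's theorem, and take the supremum over $t$. This gives the upper bound in (2). The lower bound holds by the definition of $\Phi$.

Since $\sigma$ is $\sigma$-finite and $f_\tau\,d\sigma$ is a probability measure, $B$ can be chosen to make the first term of the bound as small as we wish. For that $B$, the second term tends to $0$ when $\bar\tau_n\to\tau$. ∎

The limit statement is S2, and S1 is the case in which all $\tau_j$ equal the prior $\xi$.

**Theorem 2 (S3).** Suppose that the assumptions of Theorem 1 hold for all $n$ and that $\tau_n\to\tau$. Then

$$\lim_{n\to\infty}E\,R(\tau_n,t_n^*)=\Phi(\tau).$$

**Proof:** For every $t$, the risk $R(\tau,t)$ is linear in $\tau$ with coefficients in $[0,M]$. Hence $|R(\tau_n,t_n^*)-R(\tau,t_n^*)|\le M\|\tau_n-\tau\|\to0$. Also $\bar\tau_n\to\tau$, so Theorem 1 applies. ∎

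Inequality (2) allows the $\tau_j$ to be point masses. It therefore holds for each fixed string of states, and dependent states can be treated by averaging. Denote the state frequencies by $\pi_n(q)=\frac1n\sum_{j\le n}\delta(\Lambda_j,q)$.

**Theorem 3 (containing S4).** Assume $A_2$ and $A_4$. Suppose that, for every $n$, the outputs $X_1,\dots,X_n$ are conditionally independent given $\Lambda_1,\dots,\Lambda_n$, with densities $f_{\Lambda_1},\dots,f_{\Lambda_n}$.

1. Inequality (2) holds with $E\|\pi_n-\tau\|$ in place of $\|\bar\tau_n-\tau\|$. In particular, $E\,R(\tau,t_n^*)\to\Phi(\tau)$ whenever $E\|\pi_n-\tau\|\to0$.
2. This last condition holds if $(\Lambda_n)$ is a homogeneous Markov chain with a single recurrent class and $\tau$ is its invariant distribution. The chain may be periodic and may have any initial distribution.

**Proof:** Condition on a value of $(\Lambda_1,\dots,\Lambda_n)$ that has positive probability. The pairs are then independent and the $\tau_j$ are point masses, so (2) holds with $\bar\tau_n=\pi_n$. Averaging over the finitely many values gives the inequality in part 1. The limit follows by choosing $B$ as before.

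Part 2 is the classical ergodic property of finite chains, and we include a proof for completeness. Let $K$ be the transition matrix, and suppose $Kv=v$. The set where $v$ is largest and the set where $v$ is smallest are both closed under transitions. Both therefore contain the recurrent class, so $v$ is constant. Thus the range of $I-K$ has dimension $m-1$. Since $\tau K=\tau$, this range is the hyperplane $\{u:\sum_q\tau(q)u(q)=0\}$.

Fix $q$, choose $v$ with $v-Kv=\delta(\cdot,q)-\tau(q)$, and put $c=\max|v|$. Then

$$n\big(\pi_n(q)-\tau(q)\big)=v(\Lambda_1)-v(\Lambda_{n+1})+\sum_{j=1}^n\big(v(\Lambda_{j+1})-(Kv)(\Lambda_j)\big).$$

The $j$-th summand is at most $2c$ in absolute value and has conditional mean zero given $\Lambda_1,\dots,\Lambda_j$. The summands are therefore orthogonal, and

$$E|\pi_n(q)-\tau(q)|\le \frac{2c}{n}+\frac{2c}{\sqrt n}\to0.$$

Summing over $q$ completes the proof. ∎

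## 3 RELATION TO EARLIER STATEMENTS AND PROOFS

We first explain the three points of wording. In the examples, $Q=\{0,1\}$, $L(q,a)=1-\delta(q,a)$, $\sigma$ is the counting measure and $g_n=\delta$. When $\aleph$ is a single point, $t_n^*$ chooses the state seen most often.

1. **The limit in S2.** It is printed as the Bayes risk of the subjective prior $\xi$, whereas the original proof works with $\Phi(\tau)$. The printed form is a misprint. If $\aleph$ is a point and every $\Lambda_j$ equals $1$, then $R(\tau,t_n^*)=0$, while $\Phi(\xi)=1/2$ for uniform $\xi$.

2. **The distribution in S4.** There $\tau$ is the distribution of $\Lambda_1$, and it has to be understood as invariant. Let $\aleph$ be a point, $\Lambda_1=0$ and $\Lambda_j=1$ for $j\ge2$. This homogeneous chain has one recurrent class. If $\tau$ is its initial distribution, then $R(\tau,t_n^*)=1$ for $n\ge3$, while $\Phi(\tau)=0$. Theorem 3 covers the invariant start and gives the correct statement for every other start.

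3. **Independence in S4.** It has to be understood conditionally on the states, as is usual for a Hidden Markov Model. Let $\aleph=\{0,1\}$, let the $\Lambda_j$ be independent fair bits, and let $Z$ be a further independent bit with $P(Z=1)=1/4$. Put $X_j=\Lambda_j+Z \bmod 2$. The $X_j$ are unconditionally independent, $f_q(q)=3/4$ and $\Phi(\tau)=1/4$. Once both outputs have appeared, the scheme decides $x+Z\bmod 2$. Its expected risk therefore tends to $\frac34\cdot\frac14+\frac14\cdot\frac34=\frac38$.

The ingredients of Section 2 are classical. Inequality (4) is the usual comparison for plug-in rules (Van Ryzin, 1966; Devroye, Györfi and Lugosi, 1996, Chapter 2), and truncation to a set of finite measure is a standard device. Bounds of order $n^{-1/2}$ for identically distributed examples on a finite output space appear in Chapter 27 of the same book. Fixing the string of states comes from compound decision theory (Hannan and Robbins, 1955), and Ryabko (2006) uses it for pattern recognition with dependent labels. The decomposition in Theorem 3 is the martingale method of Gordin and Lifšic (1978). Our contribution is to arrange these ideas so that the intermediate convergence results are no longer needed.

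The original proof of S2 applies a strong law to a triangular array. It then passes to convergence in mean, and from there to $L^1$ convergence of the weighted density estimates. The proof of S4 repeats this route with an ergodic argument for the state–output pairs. The proof of S3 asserts that the procedures themselves converge to a fixed Bayesian procedure. This can fail at ties, for example with independent fair states and a one-point output space. None of these steps occurs above.

The shortest earlier method known to us is the pointwise argument of Robbins (1964) for empirical Bayes procedures; see also Deely and Zimmer (1976) and, for classification, Glick (1972). Adapted to S2, it needs a variance estimate and a comparison like (4), followed by three passages to the limit:

- convergence in probability at each $x$;
- bounded convergence over the sample;
- dominated convergence over $x$.

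The proof of Theorem 1 keeps the two estimates and replaces the three passages by the choice of one set $B$. This is possible because (3) is uniform in $x$. The saving is smaller than the saving over the original proof, and the pointwise method also applies to estimates that do not satisfy $A_2$ and $A_4$. For the present scheme, however, our proof uses fewer tools and gives more, namely the explicit bound (2).

For Hidden Markov training data, Christensen, Irle and Willert (2015) prove consistency of a different family of kernel rules through uniform ergodicity, geometric mixing and a regression consistency theorem. For the scheme considered here, dependence enters only through the number $E\|\pi_n-\tau\|$.

## 4 CONCLUSIONS

Under $A_2$ and $A_4$, the four consistency theorems of State et al. (2007), read as in Section 3, follow from the single inequality (2). Their conditions $A_1$ and $A_3$, the weighting process and the choice among tied decisions play no part. The Markov result needs neither a countable output space nor a stationary start, provided the risk is evaluated under the invariant distribution.
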